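# A SQUARE-ROOT LAW FOR DELAY IN LARGE FDMA NETWORKS WITH FADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how the minimum delay of a frequency-division multiple access (FDMA) network grows as its load $1-\varepsilon$ approaches one, uniformly in the number $n$ of links. We assume a connected conflict graph of bounded degree, peak-limited power, independent continuous fading such as Rayleigh, independent bounded random arrivals, and an operating point whose Lagrange multipliers have comparable sizes. For single-hop traffic, the least backlog per link has order $1/(n\varepsilon)+1/\sqrt\varepsilon$, up to a factor $\log^3(1/\varepsilon)$ in the second term. Large fading networks therefore escape the familiar $1/\varepsilon$ law. No logarithm is needed if the network fills a square or a cube, while at least one is needed on a line. Max-weight scheduling has backlog of order $1/\varepsilon$ in all these networks. The bounds for general networks, squares and cubes extend to multi-hop flows on fixed routes of bounded length and overlap.

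*Index Terms*— Wireless networking, fading, delay, heavy traffic, scheduling

## 1. INTRODUCTION

Cross-layer optimization tells us which long-term rates a wireless network can carry. It says much less about how long data wait when the network operates near those rates. A single queue loaded to a fraction $1-\varepsilon$ of its capacity has a backlog of order $1/\varepsilon$, and it is natural to expect the same of every link in a network.

Ribeiro and Giannakis [1] showed that continuous fading removes the duality gap of the FDMA networking problem, so that a layered design with suitable Lagrange multipliers attains the optimal rates. They left open how to turn this solution into protocols. The standard protocol, max-weight or back-pressure [2], [3], uses queue lengths as multipliers. Its known delay bounds that are uniform in the network size grow like $1/\varepsilon$ or faster [4], [5]. Heavy-traffic theory lets $\varepsilon\to0$ in a fixed system and also finds the order $1/\varepsilon$; see, e.g., [6]-[8]. Smaller orders are known when an additional resource is available. If power can be shifted between slots, an excess $\varepsilon$ of average power buys a delay of about $1/\sqrt\varepsilon$ [9], [10]. In large server systems, a shared pool of flexible capacity also improves the scaling [11]. An ad-hoc network with peak-limited transmitters has neither resource.

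This paper shows that continuous fading supplies one. Neighboring links occasionally have nearly equal claims to a tone. By reversing such near ties, a scheduler can move service from one link to its neighbor at rate $J$ while wasting only $O(J^2)$ of capacity. The network then acts as a resistive medium, through which fluctuations of backlog can be spread until they cancel. For connected conflict graphs of bounded degree, independent fading and arrivals, and comparable multipliers, we prove that the optimal delay of a large network is $1/\sqrt\varepsilon$ up to logarithms. Whether a logarithm occurs depends on the geometry. Our schedulers are centralized and know the statistics, and we make no claim about their computational cost.

## 2. PROBLEM FORMULATION

Let $V$ be the set of the $n\ge2$ links that carry traffic, and consider one tone. The frequency separation constraints of [1] forbid certain pairs of links from transmitting together. These pairs are the edges of the conflict graph $G=(V,E)$, and a schedule is an independent set of $G$. For $U\subseteq V$, write $x(U)=\sum_{i\in U}x_i$, and let $\partial U$ be the set of edges leaving $U$. Products of vectors are entrywise.

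Fix an integer $K\ge2$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $K$, and on the dimension $d$ where one appears. Throughout, $\varepsilon>0$ is smaller than a constant of this kind. We first assume the following.

**(a1)** $G$ is connected and has maximum degree at most $K$.

### 2.1. Link rates and the operating point

Only peak power is constrained. A scheduled link $i$ thus has a rate $R_i(t)$ determined by its channel, e.g., $R_i(t)=\log(1+p_{\max}h_i(t))$. Fix multipliers $\nu_i\in[1/K,K]$ and measure data on link $i$ in units of $1/\nu_i$. The rate becomes $w_i(t)=\nu_iR_i(t)\ge0$.

**(a2)** The $w_i(t)$ are independent across links and slots. Their densities $f_i$ satisfy $f_i(x)\le Ke^{-x^2/K}$ for $x\ge0$, and $f_i(x)\ge x^K/K$ on $[0,1]$.

Shannon rates under Rayleigh, Rice or Nakagami ($m\ge1$) fading satisfy (a2) for large $K$, if their parameters range over a compact set.

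Let $F(U;w)$ be the largest weight of an independent subset of $U$, and put $F(w)=F(V;w)$. Computing $F(w)$ is the per-state frequency allocation problem of [1]. Let $S^*_i=w_i$ on the almost surely unique optimal set, and $S_i^*=0$ elsewhere. Then $\mu=\mathrm ES^*$ is the boundary point of the rate region selected by $\nu$. A link is in the optimal set whenever it outweighs all its neighbors together, so $c\le\mu_i\le C$.

### 2.2. Traffic and queues

**(a3)** The arrivals $A_i(t)\in[0,K]$ are independent across links, i.i.d. across slots, and independent of the fading. They have mean $\lambda_i=(1-\varepsilon)\mu_i$ and variance at least $1/K$.

A policy selects a schedule in slot $t$, possibly at random, from $w(t)$ and the history $\mathcal F_t$ of earlier slots. The service $S_i(t)$ is $w_i(t)$ on scheduled links and zero elsewhere. Queues start empty and obey

$$Q(t+1)=\big(Q(t)+A(t)-S(t)\big)_+ .\tag{1}$$

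Write $W(t)=\sum_iQ_i(t)$ and $\overline{\mathrm E}x=\limsup_{N}N^{-1}\sum_{t<N}\mathrm Ex(t)$. The backlog per link is $D=\overline{\mathrm E}W/n$. By Little's law it is within constant factors of the mean delay. Let $D^*$ be the infimum of $D$ over policies.

## 3. OPTIMAL DELAY

Without fading, size need not help. Take unit rates, a bipartite conflict graph with a perfect matching, and arrivals of mean $(1-\varepsilon)/2$. Each matched pair shares one server at load $1-\varepsilon$, so $D\ge c/\varepsilon$ for every $n$. Fading changes this in every network covered by our assumptions.

**Theorem 1** *Under (a1)-(a3),*

$$c\left(\frac1{n\varepsilon}+\frac1{\sqrt\varepsilon}\right)\le D^*\le C\left(\frac1{n\varepsilon}+\frac{\log^3(1/\varepsilon)}{\sqrt\varepsilon}\right).\tag{2}$$

The first term is the backlog of one heavily loaded queue, shared among all links. It is the term seen when $\varepsilon\to0$ with $n$ fixed. The second dominates once $n\ge\varepsilon^{-1/2}$.

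Call the network *$d$-dimensional* if its links can be assigned to the cells of a grid $\{1,\dots,N\}^d$, with $N$ a power of two, so that:

- every cell holds between $1$ and $K$ links;
- conflicting links lie in cells at distance at most $K$;
- links in equal or adjacent cells are within distance $K$ in $G$.

Other side lengths are covered by merging cells and increasing $K$.

**Theorem 2** *Assume (a1)-(a3).*

*(i) If the network is $d$-dimensional with $d\ge2$, then $D^*\le C\big(1/(n\varepsilon)+1/\sqrt\varepsilon\big)$, which matches the lower bound in (2).*

*(ii) If $G$ is a path, then $D^*\ge c\log(1/\varepsilon)/\sqrt\varepsilon$.*

Using queue lengths as multipliers forfeits the gain. Given $\gamma_i\in[K^{-2},K^2]$, the max-weight policy maximizes $\sum_i\gamma_iQ_i(t)S_i(t)$ in each slot. The usual rule in physical units has $\gamma_i=\nu_i^{-2}$.

**Theorem 3** *Under (a1)-(a3), max-weight has $c/\varepsilon\le D\le C/\varepsilon$.*

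For multi-hop traffic, replace (a3) by the following assumption.

**(a3′)** Each flow $m$ has a fixed route of at most $K$ distinct links, and each link lies on between $1$ and $K$ routes. The flow arrivals $a_m(t)$ have the independence, range and variance properties in (a3). The link loads $A_i=\nu_i\sum_{m\text{ uses }i}a_m$ have means $\lambda_i=(1-\varepsilon)\mu_i$.

Data advance at most one hop per slot, and a link may split its rate among flows. Now $D$ is the average amount of data in the network divided by $n$.

**Corollary 1** *Theorem 1 and Theorem 2(i) hold with (a3′) in place of (a3).*

## 4. LOWER BOUNDS

For every vector $p\ge0$, (1) gives the pathwise inequality

$$\langle p,Q(t+1)-Q(t)\rangle\ge\langle p,A(t)\rangle-F(pw(t)).\tag{3}$$

We will choose $p$ as a function of the arrivals. We use the following consequence of $\mathrm E|Z|\ge(\mathrm EZ^2)^{3/2}/(\mathrm EZ^4)^{1/2}$. If $Z$ has variance $v$ and is a sum of independent centered terms bounded by $C\sqrt v$, then $\mathrm E|Z|\ge c\sqrt v$.

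### 4.1. Arbitrary networks

**Lemma 1** *Let $\delta$ be independent of $w$, with independent centered entries bounded by $\theta\le1/2$. Then $\mathrm EF((1+\delta)w)\le\mu(V)+C\theta^2n$.*

*Proof.* Perturb one coordinate at a time. As a function of its $i$-th weight $x$, $F$ is a constant plus $(x-b)_+$, where $b\ge0$ depends on the other weights. We have

$$((1+\delta_i)x-b)_+\le(x-b)_++\delta_ix\mathbf 1\{x>b\}+\theta x\mathbf 1\{|x-b|\le\theta x\}.$$

The middle term has mean zero. The last event confines $x$ to an interval of length at most $3\theta b$, on which $xf_i(x)\le C/b$. The last term therefore has mean at most $C\theta^2$. ∎

For $\gamma_i\in[K^{-2},K^2]$, define the imbalance $\Gamma(t)=\sum_{ij\in E}|\gamma_iQ_i(t)-\gamma_jQ_j(t)|$.

**Lemma 2** *Every policy with $D<\infty$ has $\overline{\mathrm E}\Gamma\ge cn/\sqrt\varepsilon$.*

*Proof.* Fix a matching with at least $cn$ edges and a window of $T$ slots starting at $t$. For a matching edge $ij$, let $Z$ be the sum over the window of $\gamma_i(A_i-\lambda_i)-\gamma_j(A_j-\lambda_j)$. Put

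$$\sigma=\frac{\operatorname{sgn}Z-\mathrm E\operatorname{sgn}Z}{8K^2},\qquad\delta_i=\sqrt\varepsilon\,\gamma_i\sigma,\qquad\delta_j=-\sqrt\varepsilon\,\gamma_j\sigma,$$

and let $\delta$ vanish on unmatched links. Separating the two endpoints of each edge writes $\delta$ as the average of two vectors to which Lemma 1 applies. Convexity of $F$ then gives $\mathrm EF((1+\delta)w)\le\mu(V)+C\varepsilon n$.

Sum (3) over the window with $p=1+\delta$. Since $\mathrm E|Z|\ge c\sqrt T$,

$$\mathrm E[W(t+T)-W(t)]+\sqrt\varepsilon\,\mathrm E[\Gamma(t)+\Gamma(t+T)]\ge n\big(c\sqrt{\varepsilon T}-C\varepsilon T\big).$$

For $T=\lfloor c_1/\varepsilon\rfloor$ with $c_1$ small, the right side is at least $cn$. Average over $t<N$. The first term telescopes to at most $N^{-1}\sum_{t=N}^{N+T-1}\mathrm EW(t)$, which tends to zero along a subsequence because $D<\infty$. ∎

*Proof of the lower bound in Theorem 1.* Since $\Gamma\le CW$, Lemma 2 gives $D\ge c/\sqrt\varepsilon$. Next sum (3) over $T$ slots with $p=1$. Let $Z$ be the centered total of all arrivals in these slots. Using $W\ge0$ and Jensen's inequality over the fading,

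$$\mathrm EW(t+T)\ge\mathrm E\big(Z-\varepsilon T\mu(V)\big)_+\ge c\sqrt{nT}-C\varepsilon nT.$$

Let $c_2$ be small. If $n\varepsilon^2\le c_2$, the choice $T=\lfloor c_2/(n\varepsilon^2)\rfloor$ gives $D\ge c/(n\varepsilon)$. Otherwise $1/(n\varepsilon)\le\varepsilon/c_2$, and the first bound suffices. ∎

### 4.2. Line networks

**Lemma 3** *If $G$ is the path $1,\dots,n$ and $\delta$ is deterministic with $\|\delta\|_\infty\le1/2$, then*

$$\mathrm EF((1+\delta)w)\le\langle1+\delta,\mu\rangle+C\sum_i(\delta_{i+1}-\delta_i)^2.$$

*Proof.* Let $M$ and $M'$ be optimal for $w$ and $(1+\delta)w$. Each component of their symmetric difference is an interval $I$ along which they alternate, and exchanging them on $I$ preserves independence. Hence $y_I=w(M'\cap I)-w(M\cap I)$ is nonpositive, while the same difference $y'_I$ for the perturbed weights is nonnegative. We must bound $\mathrm E\sum_Iy_I'$.

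Let $a$ be the left end of $I$, and put $b_I=w(I\setminus\{a\})\max_{i\in I}|\delta_i-\delta_a|$. Then $|y'_I-(1+\delta_a)y_I|\le b_I$, so $y_I'\le b_I$ and $|y_I|\le2b_I$. For a fixed interval, $|y_I|$ is the absolute value of an alternating sum. Integrating over $w_a$ shows that $|y_I|\le 2b_I$ has conditional probability at most $4Kb_I$.

A link with $w_i>3(w_{i-1}+w_{i+1})$ belongs to both $M$ and $M'$, so $I$ contains no such link. Test this at the interior links $a+2,a+5,\dots$ of $I$. The tests are independent and do not involve $w_a$, and all pass with probability at most $Ce^{-c|I|}$. By Cauchy-Schwarz, the expected contribution of $I$ is at most

$$C|I|^3e^{-c|I|}\sum_{i,i+1\in I}(\delta_{i+1}-\delta_i)^2 .$$

Summing over all intervals finishes the proof. ∎

*Proof of Theorem 2(ii).* We adapt the stopped test function of Ajtai, Komlós and Tusnády [12], with time as the second coordinate. Let $k=\lfloor\log_2\varepsilon^{-1/4}\rfloor$. If $n<2^k$, the term $1/(n\varepsilon)$ in (2) suffices. Otherwise let $n'$ be the largest multiple of $2^k$ not exceeding $n$. Put $\theta=\sqrt{\varepsilon/k}$, $\tau=\lfloor c_3/\theta^2\rfloor$ with $c_3$ small, and $T=2^k\tau$. Represent link $i$ in slot $t_0+t$ by the point $(x,y)=(i,t/\tau)$.

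Consider the dyadic squares $B\subseteq[0,n']\times[0,2^k]$ of side $2^\ell$, $1\le\ell\le k$. In coordinates $(x',y')\in[0,1]^2$ on $B$, define

$$\psi_B=2^\ell\min(x',1-x')\min(y',1-y'),$$

and let $\psi_B=0$ outside $B$. Let $Z_B=\sum_{i,t}\psi_B(i,t/\tau)(A_i(t_0+t)-\lambda_i)$. Both $\mathrm E|Z_B|$ and $(\mathrm EZ_B^2)^{1/2}$ are within constant factors of $4^\ell\sqrt\tau$.

Build $g=\sum_B\sigma_B\psi_B$ from large squares to small ones, using a large constant $a$. Call $B$ *stopped* if it lies in a stopped square, or if the sum over larger squares has $y$-derivative exceeding $a\sqrt k$ in modulus somewhere inside $B$. Set $\sigma_B=0$ on stopped squares and $\sigma_B=\operatorname{sgn}Z_B$ on the others. Then $|g|\le2^{k-1}$ and $|\partial_yg|\le a\sqrt k+1$.

On each horizontal line the nonzero functions $\partial_x\psi_B$ are multiples of distinct Haar functions. They are orthogonal, so the mean of $(\partial_xg)^2$ on that line is at most $k/4$. The same holds for $(\partial_yg)^2$ on vertical lines.

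Inside a maximal stopped square of side $2^\ell$, $\partial_yg$ varies by at most $\sum_{j>\ell}2^{\ell-j}\le1$. Thus $|\partial_yg|\ge a\sqrt k/2$ there, and stopped squares cover at most a fraction $a^{-2}$ of the area. If level $\ell$ has $N_\ell$ squares, then on that level

$$\sum\sigma_BZ_B\ge\sum|Z_B|-a^{-1}\Big(N_\ell\sum Z_B^2\Big)^{1/2}.$$

Taking $a$ large and adding the levels gives $\mathrm E\sum_B\sigma_BZ_B\ge cknT/\sqrt\tau$.

Now sum (3) over the window with $p=1+\theta g$. Since $g$ depends only on arrivals and $|\theta g|\le1/2$, Lemma 3 applies conditionally on the arrivals. Since $g$ vanishes at both ends of the window, summation by parts gives

$$\mathrm E[W(t_0+T)-W(t_0)]+\frac{C\theta\sqrt k}{\tau}\sum_{t=1}^{T}\mathrm EW(t_0+t)\ge nT\Big(\frac{ck\theta}{\sqrt\tau}-C\varepsilon-Ck\theta^2\Big).$$

Here $k\theta^2=\varepsilon$ and $k\theta/\sqrt\tau\ge\varepsilon/\sqrt{c_3}$, so the positive term dominates for small $c_3$. Averaging over $t_0$ as in Lemma 2 yields $D\ge c\sqrt{k\tau}\ge ck/\sqrt\varepsilon$. ∎

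## 5. MOVING SERVICE BETWEEN LINKS

Orient the edges of $G$ arbitrarily. A *current* is a vector $J\in\mathbb R^E$, and $(\operatorname{div}J)_i$ is its net inflow at link $i$. Let $\omega_{ie}=K^{-2\operatorname{dist}(i,e)}$, with distance measured to the nearer endpoint of $e$. By (a1), $\sum_e\omega_{ie}\le2K$.

### 5.1. Reversing near ties

The next lemma realizes any current on average, at a loss that is local and quadratic.

**Lemma 4** *For every current $J$ there is a randomized scheduling rule, together with random vectors $I\in\mathbb R^E$ and $L\in\mathbb R_+^V$, such that*

$$S\ge S^*+\operatorname{div}(J+I)-L,\tag{4}$$

$$\mathrm EI=0,\qquad\|I\|_\infty\le C,\qquad\mathrm EL_i\le C\sum_e\omega_{ie}J_e^2,\qquad\operatorname{Var}L_i\le C\,\mathrm EL_i.$$

*Proof.* First suppose $\|J\|_\infty\le\theta_0:=1/(8C_1)$, with $C_1$ chosen below. Put $\theta_e=\max_{e'}K^{-\operatorname{dist}(e,e')}|J_{e'}|$, using distance in the line graph. Then $|J_e|\le\theta_e\le\theta_0$, and $\theta_e\le K\theta_{e'}$ for adjacent edges. Also $\theta_e^2\le\sum_{e'}\omega_{ie'}J_{e'}^2$ whenever $i\in e$.

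*A local tie.* Fix an ordered pair $(i,j)$ forming an edge $e$. Let $\mathcal N$ be the set of other links adjacent to $i$ or $j$. Let $O=V\setminus(\mathcal N\cup\{i,j\})$, and let $U$ be the optimal independent subset of $O$. Define the *gap* of $l\in O$ as the absolute difference between the best weights of independent subsets of $O$ with and without $l$. It has the form $|w_l-b|$, with $b$ independent of $w_l$.

Put $\alpha=1/(32K^3)$. Let $\mathcal E$ be the event that $w(\mathcal N)<\alpha$ and that every link of $O$ adjacent to $\mathcal N$ has gap above $\alpha$. There are at most $2K^2$ such links, and each fails with probability at most $2K\alpha$. By (a2), $\mathrm P(\mathcal E)\ge c$. The event does not involve $w_i$ or $w_j$.

Let $M_i$ be the best independent set containing $i$. On $\mathcal E$, it agrees with $U$ at the links of $O$ adjacent to $\mathcal N$, since otherwise $\{i\}\cup U$ would be heavier. Optimality then gives $M_i\cap O=U$. The same holds for $M_j$. Thus $w(M_i)-w(M_j)=w_i-w_j+b'$, where $|b'|<\alpha$ and $b'$ does not depend on $w_i,w_j$. Define

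$$\mathcal E_{ij}=\mathcal E\cap\{\tfrac12\le w_j\le\tfrac34\}\cap\{0<w(M_i)-w(M_j)\le C_1\theta_e\}.$$

The last condition places $w_i$ in an interval of length $C_1\theta_e$ inside $[3/8,1]$. Hence $\mathrm P(\mathcal E_{ij})\ge cC_1\theta_e$.

On $\mathcal E_{ij}$ the optimal schedule is $M_i$, because a set avoiding $i$ and $j$ weighs less than $\alpha+w(U)$. Swapping $M_i$ for $M_j$ changes only links in $\mathcal N\cup\{i,j\}$. Attach each link of $\mathcal N$ to a neighbor in $\{i,j\}$ and route its change of service along that edge. The total change then equals the divergence of a current, minus a loss of at most $C_1\theta_e$ at $i$. This current carries between $1/4$ and $1$ from $i$ to $j$, less than $\alpha$ in modulus on edges adjacent to $e$, and nothing elsewhere.

*Combining swaps.* Color the ordered pairs with a bounded number of colors, so that pairs of one color are at distance at least four. Swaps of one color affect disjoint, nonadjacent sets, so they can be made together. Choose a color uniformly at random. For each pair of that color whose event holds, swap with probability $x_{ij}$.

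For $C_1$ large, some value $\bar x_{ij}\le1$ makes the mean current of this swap from $i$ to $j$ exactly $2\theta_e$. Restrict $x_{ij}$ to $[0,\bar x_{ij}]$. The swap then occurs with probability at most $8\theta_e$.

The attainable mean currents form a compact convex set. Given $y\in\mathbb R^E$, use $\bar x$ on each edge in the direction of the sign of $y_e$, and zero in the other direction. The resulting mean current has inner product with $y$ at least

$$\sum_e2\theta_e|y_e|-8\alpha\sum_e\theta_e\sum_{e'\sim e}|y_{e'}|\ge(2-16K^2\alpha)\sum_e\theta_e|y_e|\ge\langle y,J\rangle.$$

By separation, $J$ is attainable. Take the solution $x$ of least norm, which is measurable in $J$. Let $I$ be the realized current minus $J$, and let $L$ be the realized loss. Then $L_i\le1$ and $\mathrm EL_i\le8C_1\sum_{e\ni i}\theta_e^2$, which gives all the claims.

*Large currents.* For general $J$, apply this rule to $J$ clipped to $[-\theta_0,\theta_0]$. The remainder $J'$ satisfies $|J_e'|\le J_e^2/\theta_0$. Adding the constant $\sum_{e\ni i}|J'_e|$ to $L_i$ restores (4). ∎

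*Proof of Theorem 3.* Let $J$ have magnitude $\theta\ge0$ on every edge, directed toward the endpoint with larger $\gamma_iQ_i$. Max-weight achieves at least the value of $\langle\gamma Q,S\rangle$ achieved by the rule of Lemma 4. The conditional drift of $\frac12\sum_i\gamma_iQ_i^2$ is therefore at most $-c\varepsilon W-\theta\Gamma+C\theta^2W+Cn$. Summing over time with $\theta=0$ gives $D\le C/\varepsilon$. For general $\theta$ it gives $\theta\,\overline{\mathrm E}\Gamma\le Cn+C\theta^2nD$. Take $\theta$ to be a large constant times $\sqrt\varepsilon$. Lemma 2 then yields $D\ge c/\varepsilon$. ∎

### 5.2. From currents to queues

Our policies choose a bounded $\mathcal F_t$-measurable current $J(t)$ and apply Lemma 4 in slot $t$. Define the disturbance $\xi$ and its uncompensated part $z$ by

$$\xi=(A-\lambda)-(S^*-\mu)-\operatorname{div}I,\qquad z=\xi-\operatorname{div}J.$$

Then $\mathrm E[\xi(t)\mid\mathcal F_t]=0$, and [cf. (4)]

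$$A-S\le z+L-\varepsilon\mu.\tag{5}$$

The optimal schedule may have long-range correlations. A surface-versus-volume bound in the spirit of [13] controls them well enough.

**Lemma 5** *For nonempty $U\subseteq V$ and $x\ge0$,*

$$\mathrm P\big(|\xi(U)|>C|\partial U|+x\mid\mathcal F_t\big)\le Ce^{-cx^2/|U|}.\tag{6}$$

*Proof.* Let $U^\circ$ consist of the links of $U$ with no neighbor outside $U$. The part of the optimal schedule in $U$ could be replaced by any independent subset of $U^\circ$. Hence

$$F(U^\circ;w)\le S^*(U)\le F(U;w).$$

The means of the two bounds differ by at most $C|\partial U|$. Each bound is 1-Lipschitz in each of at most $|U|$ independent weights. Its Doob martingale has increments bounded by $w_i+\mathrm Ew_i$, so it is sub-Gaussian with variance parameter $C|U|$. The same is true of $A(U)$. Finally, $|(\operatorname{div}I)(U)|\le C|\partial U|$. ∎

For a scalar process $x$, define

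$$B_\eta(x)=\overline{\mathrm E}\max_{0\le s\le t}\sum_{u=s}^{t-1}(x(u)-\eta).$$

This is the average backlog of the queue $q(t+1)=(q(t)+x(t)-\eta)_+$. It increases with $x$ and decreases with $\eta$. It also satisfies $B_{\eta+\eta'}(x+x')\le B_\eta(x)+B_{\eta'}(x')$, and $B_{a\eta}(ax)=aB_\eta(x)$ for $a\ge0$.

Suppose $x(t)$ is $\mathcal F_{t+1}$-measurable and $\mathrm E[x(t)\mid\mathcal F_t]\le\eta/2$. Squaring the recursion and summing over time gives Kingman's bound [14] in the form

$$B_\eta(x)\le2\,\overline{\mathrm E}x^2/\eta+2\eta.\tag{7}$$

From now on $\eta=\kappa\varepsilon$, where $\kappa>0$ is a sufficiently small constant.

**Lemma 6** *Suppose that $\overline{\mathrm E}J_e^2\le\eta$, $B_\eta(J_e^2)\le b$ and $B_\eta(\pm z_i)\le b$ for all $e$ and $i$. Then $D\le C(b+1)$.*

*Proof.* Let $\hat L_i(t)=\mathrm E[L_i(t)\mid\mathcal F_t]$. Lemma 4 gives $B_{C\eta}(\hat L_i)\le Cb$ and $\overline{\mathrm E}(L_i-\hat L_i)^2\le C\eta$. By (7), $B_\eta(L_i-\hat L_i)\le C$. Therefore

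$$B_{C_2\eta}(z_i+L_i)\le C(b+1),\tag{8}$$

with $C_2$ independent of $\kappa$. Choose $\kappa$ so that $C_2\eta\le\varepsilon\mu_i/2$ for all $i$, and use (5). ∎

## 6. SCHEDULERS ATTAINING THE SQUARE-ROOT LAW

### 6.1. Networks of dimension at least two

We split the disturbance into scalar components, one per cluster of links, and hold each component in a finite virtual buffer. Write $\Delta Y(t)=Y(t+1)-Y(t)$.

**Lemma 7** *Let $\zeta(t)$ be martingale differences with $\mathrm E[\zeta(t)^4\mid\mathcal F_t]\le C$, and let $\beta$ exceed a suitable constant. There are $\mathcal F_t$-measurable $Y(t)\in[0,\beta]$ and $u(t)\in[-1,1]$, and an overflow $o(t)$, such that $\zeta-u=\Delta Y+o$. The cost $g=u^2+|o|$ satisfies*

$$\overline{\mathrm E}g\le C/\beta^2,\qquad B_{C/\beta^2}(g)\le C\log\beta.$$

*Proof.* Let $a\ge1$ be a large constant, and assume $\beta\ge a$. Put $\psi(y)=-a\log(y+a)$ for $y\ge0$, and continue $\psi$ along its tangent for $y<0$. Let $\phi(y)=\psi(y)+\psi(\beta-y)$. Start at $Y(0)=0$, and set $u=\phi'(Y)$ and $s=\zeta-u$. Let $Y(t+1)$ be $Y+s$ clipped to $[0,\beta]$, and let $o$ be the signed amount clipped.

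With $\rho=a+\min(Y,\beta-Y)$, direct differentiation gives

$$|u|\le\frac a\rho,\qquad\frac{a^2}{\rho^2}\le2u^2+\frac{8a^2}{\beta^2},\qquad\phi''(Y+v)\le\frac{2a(1+|v|)^2}{\rho^2}.$$

The conditional mean of $s^2(1+|s|)^2$ is bounded independently of $a$. Choose $a$ to be at least four times that bound. Taylor's formula yields

$$\mathrm E[\phi(Y+s)\mid\mathcal F_t]\le\phi(Y)-u^2+\frac{a^2}{4\rho^2}\le\phi(Y)-\frac{u^2}2+\frac{2a^2}{\beta^2}.$$

The convex function $\phi$ has outward slope at least $1/2$ at both ends of $[0,\beta]$, so clipping lowers it by at least $|o|/2$. Hence $x=g+2\Delta\phi(Y)$ has conditional mean at most $4a^2/\beta^2$. Since $\phi$ varies by at most $C\log\beta$ on $[0,\beta]$, we get $\overline{\mathrm E}g\le C/\beta^2$, and then $\overline{\mathrm E}\rho^{-2}\le C/\beta^2$.

We also have $|\Delta\phi(Y)|\le a|s|(1+|s|)/\rho$. Moreover $|o|\le|s|$, and $o\ne0$ requires $\rho\le a+|s|$. Thus $|x|\le C(1+s^2)/\rho$, and $\overline{\mathrm E}x^2\le C/\beta^2$. By (7), $B_{8a^2/\beta^2}(x)\le C$. Removing the telescoping term costs at most $C\log\beta$. ∎

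*Proof of Theorem 2(i).* Let $k$ be the largest integer with $2^k\le\min(N,\varepsilon^{-1/2})$. For $0\le\ell\le k$, a cluster of level $\ell$ consists of the links in a dyadic cube of side $2^\ell$. Single links are clusters of level $-1$. For a cluster $U$ whose parent $U'$ has level $\ell$, put

$$\zeta_U=2^{-\ell(d-1)}\xi(U),\qquad v_U=2^{\ell(d-1)}\left(\frac{\mathbf 1_U}{|U|}-\frac{\mathbf 1_{U'}}{|U'|}\right).$$

Telescoping gives $\xi=\bar\xi+\sum_U\zeta_Uv_U$, where $\bar\xi_i$ is the average of $\xi$ over the level-$k$ cluster containing $i$. Because $d\ge2$, both $|\partial U|$ and $\sqrt{|U|}$ are at most $C2^{\ell(d-1)}$. By Lemma 5, $\zeta_U$ meets the hypothesis of Lemma 7.

The vector $v_U$ is supported on $U'$, sums to zero, and has entries at most $C2^{-\ell}$ in modulus. It equals $\operatorname{div}\Phi_U$ for a current $\Phi_U$ bounded by $C$ and supported within distance $C$ of $U'$. To construct $\Phi_U$, collect the mass of each cell at one link, then average along the coordinate directions in turn. Each transfer between adjacent cells is a partial sum of at most $2^\ell$ terms of size $C2^{-\ell}$. Route it along a path of length at most $K$ in $G$. Each edge lies on a bounded number of these paths.

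Apply Lemma 7 to each $\zeta_U$ with $\beta_\ell=C_32^{\ell/2}/\sqrt\eta$, and choose $J=\sum_Uu_U\Phi_U$. Then

$$z=\bar\xi+\sum_U(\Delta Y_U+o_U)v_U.$$

At a given link or edge, only a bounded number of clusters per level contribute. We estimate the terms in turn.

The terms $\Delta Y_U$ telescope. With either sign, their $B_0$ is at most $C\sum_\ell2^{-\ell}\beta_\ell\le C/\sqrt\varepsilon$.

By Cauchy-Schwarz, $J_e^2\le C\sum_U(\ell+1)^2g_U$, summed over the contributing clusters. The overflow terms at a link obey the same bound in modulus. For $C_3$ large, $C\sum_\ell(\ell+1)^2\beta_\ell^{-2}\le\eta/2$. Both quantities therefore have average at most $\eta/2$, and their $B_{\eta/2}$ is at most $C\sum_{\ell\le k}(\ell+1)^2\log\beta_\ell\le C\log^4(1/\varepsilon)$.

By Lemma 5, $\bar\xi_i$ has conditional variance at most $C/n$ if $2^k=N$, and at most $C4^{-k}\le C\varepsilon$ otherwise. So (7) gives $B_{\eta/2}(\pm\bar\xi_i)\le C/(n\varepsilon)+C$. Lemma 6 completes the proof. ∎

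### 6.2. Arbitrary networks

A general graph has no convenient clusters, so we let the decomposition depend on the disturbance. Put $\Lambda=\log(1/\varepsilon)$, $\bar\xi=\xi(V)/n$ and $\xi'=\xi-\bar\xi\mathbf 1$. Applying (6) to $U$ and to $V$ shows that $\xi'$ satisfies (6) as well.

**Lemma 8** *For $\varepsilon\le s\le1$ there are martingale differences $\Phi,r,o$ such that $\xi'=\operatorname{div}\Phi+r+o$ and*

$$\|\Phi\|_\infty\le C\Lambda/s,\qquad\|r\|_\infty\le2s,\qquad\mathrm E[o_i^2\mid\mathcal F_t]\le\varepsilon^{10}.$$

*Proof.* Condition on $\mathcal F_t$, and let $M=C_4\Lambda$. For nonempty connected $U\ne V$, put

$$x_U=s|U|+M|\partial U|/s,\qquad Z_U=\big(|\xi'(U)|-C|\partial U|-x_U\big)_+,$$

with $C$ as in (6). We have $x_U^2/|U|\ge s^2|U|+2M|\partial U|$. Integrating (6) gives, for some constant $c_4>0$ and $q=e^{-c_4s^2}$,

$$(\mathrm EZ_U^2)^{1/2}\le C\sqrt{|U|}\,q^{2|U|}e^{-c_4M|\partial U|}\le\frac Cs\,q^{|U|}e^{-c_4M|\partial U|}.$$

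Choose $C_4$ so that $e^{-c_4M}\le\varepsilon^7(1-q)$. Since $G$ is connected, $|\partial U|\ge1$, and the bound is at most $\varepsilon^5q^{|U|}(1-q)^{|\partial U|}$.

In site percolation with parameter $q$, the open cluster of $i\in U$ equals $U$ with probability at least $q^{|U|}(1-q)^{|\partial U|}$. These numbers therefore sum to at most one over connected $U\ni i$. By Minkowski's inequality, $\hat Z_i=\sum_{U\ni i}Z_U$ has $\mathrm E\hat Z_i^2\le\varepsilon^{10}$.

Summing over components, and using $\xi'(V)=0$, we obtain for every $U\subseteq V$

$$|\xi'(U)|\le(C+M/s)|\partial U|+\sum_{i\in U}(s+\hat Z_i).\tag{9}$$

Give the edges of $G$ capacity $C+M/s$, and join each $i$ to an extra vertex by an edge of capacity $s+\hat Z_i$. Gale's theorem [15] says that demands summing to zero can be met by a flow if no vertex set has demand exceeding the capacity of its cut. By (9), $\xi'=\operatorname{div}\Phi+r+o$ with $|\Phi_e|\le C+M/s$, $|r_i|\le s$ and $|o_i|\le\hat Z_i$. Take the solution of least norm, and subtract from each part its conditional mean. ∎

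*Proof of the upper bound in Theorem 1.* Let $k=\lceil\log_2\varepsilon^{-1/2}\rceil$. For $1\le\ell\le k$, let $\Phi_\ell,r_\ell,o_\ell$ come from Lemma 8 with $s=2^{-\ell}$. Put $\Phi_0=0$, $r_0=\xi'$ and $o_0=0$. Set $\tau=\lceil C_5\Lambda^4/\eta\rceil$ and $T_\ell=4^\ell\tau$, so that $T:=\sum_{\ell=1}^kT_\ell\le\varepsilon^{-3}$.

The disturbance of slot $t$ is dispersed in $k$ consecutive phases, starting in slot $t+1$. Phase $\ell$ lasts $T_\ell$ slots and sends the current $(\Phi_\ell(t)-\Phi_{\ell-1}(t))/T_\ell$ in each of them. The current $J$ of a slot is the sum of all contributions due in that slot.

*The currents.* $J_e(t)$ is a sum of bounded martingale differences from the preceding $T$ slots. Their squared bounds sum to at most

$$C\sum_\ell\frac{\Lambda^24^\ell}{T_\ell}=\frac{Ck\Lambda^2}{\tau}\le\frac{C\eta}{C_5\Lambda}.$$

For $C_5$ large, $\mathrm EJ_e^2\le\eta$. Azuma's inequality also shows that $y(t)=(J_e(t)^2-\eta/2)_+$ has $\mathrm E[y(t)^2\mid\mathcal F_{t-T}]\le\varepsilon^8$.

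Split the slots into residue classes modulo $T$. Within each class, (7) applies to $y$ with service rate $2\varepsilon^4$ and gives an average backlog of at most $5\varepsilon^4$. Adding the classes, $B_{2\varepsilon^4}(y)\le5T\varepsilon^4\le1$. Hence $B_\eta(J_e^2)\le1$.

*The backlog.* Let $X(t)$ be the divergence of all current that was ordered by slots before $t$ and is still unsent at the start of slot $t$. Then $\Delta X=\operatorname{div}\Phi_k-\operatorname{div}J$, so

$$z=(\bar\xi\mathbf 1+r_k+o_k)+\Delta X.$$

The entries of the first term are martingale differences of variance at most $C(1/n+\varepsilon)$. By (7), their $B_{\eta/2}$ is at most $C/(n\varepsilon)+C$, with either sign.

A disturbance in phase $\ell$ contributes to $X$ a convex combination of $r_{\ell-1}+o_{\ell-1}$ and $r_\ell+o_\ell$, minus $r_k+o_k$. The coefficients are deterministic. The $r$-terms of $X_i(t)$ thus form a martingale sum that is sub-Gaussian with variance parameter $C\sum_\ell4^{-\ell}T_\ell=Ck\tau$. For $r_0$ this uses (6) with $U=\{i\}$. The $o$-terms sum to a variable of second moment at most $4T\varepsilon^{10}$.

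Let $x_0=C_6\sqrt{k\tau\Lambda}\le C\Lambda^3/\sqrt\varepsilon$. For $C_6$ large, $v(t)=(|X_i(t)|-x_0)_+$ has $\mathrm Ev(t)^2\le\varepsilon^2$. Moreover,

$$\max_{s\le t}\Big(|X_i(t)-X_i(s)|-\frac\eta2(t-s)\Big)\le2x_0+v(t)+\sum_{s<t}\Big(v(s)-\frac\eta2(t-s)\Big)_+.$$

For fixed $s$, the last summand adds up over $t>s$ to at most $v(s)^2/\eta$. Hence $B_{\eta/2}(\pm\Delta X_i)\le2x_0+1$, and Lemma 6 gives (2). ∎

### 6.3. Multi-hop flows

*Proof of Corollary 1.* For the lower bound, let $Q_i$ be $\nu_i$ times the data in the network that must still cross link $i$. Then (3) holds, and $W$ is at most $K^2$ times the total data. Choose $cn$ links, no two of which share a flow. On these links let $\delta_i$ be $\sqrt\varepsilon/2$ times the centered sign of the window sum of $A_i-\lambda_i$, and let $\delta_i=0$ elsewhere. The proof of Lemma 2, with $W$ in place of $\Gamma$, gives $D\ge c/\sqrt\varepsilon$. The proof that $D\ge c/(n\varepsilon)$ is unchanged.

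For the upper bounds, Lemma 5 still holds, since $A(U)$ is a sum of at most $K|U|$ independent bounded terms. Run the scheduler of Section 6.1 or 6.2 on the loads $A$. Let $q_i$ be the queue defining (8). Put $\eta'=\varepsilon\min_i\mu_i/(2K^2)$, and take $\kappa$ so small that $(C_2+1)\eta\le\eta'/K^2$.

In the manner of shadow queues [16], each link keeps a counter for each of its flows and adds $a_m(t)+\eta'$ to it in every slot. The link divides its rate among the counters in any work-conserving way, and offers each flow the service its counter receives. By (5), the counters at link $i$ sum to at most $Kq_i$. Over an interval ending just before slot $s$, flow $m$ is therefore offered at least $\sum(a_m+\eta')-Kq_i(s)$.

Consider a route $i_1,\dots,i_H$. Let $P_0(t)$ be the cumulative arrivals before slot $t$, $P_j(t)$ the cumulative departures from hop $j$, and $\sigma_j(t)$ the service offered there. Forward data according to $P_j(t+1)=\min(P_j(t)+\sigma_j(t),P_{j-1}(t))$. Unrolling gives times $s_0\le\dots\le s_H=t$ with

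$$P_H(t)\ge P_0(s_0)+\sum_{j}\ \sum_{s_{j-1}<u<s_j}\sigma_j(u).$$

These intervals miss at most $H\le K$ slots of $[s_0,t)$, so

$$P_0(t)-P_H(t)\le C+K\sum_j\max_{s\le t}\big(q_{i_j}(s)-\eta'(t-s)/K^2\big).$$

Since $q_i(s)\le q_i(t)+\sum_{u=s}^{t-1}(C_2\eta-z_i(u))$, each maximum has average at most $\overline{\mathrm E}q_i+B_\eta(-z_i)\le C(b+1)$. There are at most $Kn$ flows, and the result follows. ∎

## 7. CONCLUSIONS

The continuity of fading that closes the duality gap in [1] also changes the throughput-delay tradeoff. Under (a1)-(a3), a large FDMA network has optimal delay $1/\sqrt\varepsilon$ up to logarithms, and exactly that order when it fills a square or a cube. This delay is attained by holding the multipliers fixed and reversing near ties, whereas max-weight remains at order $1/\varepsilon$.

Two questions remain open. The power of $\log(1/\varepsilon)$ needed in the worst network lies between one and three, and we have not determined it. We also do not know whether a distributed protocol without prior knowledge of the statistics can attain the same delay.
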